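# A Decision List Based Approach to the Hardness of Cluster Extraction without Eigenvalue Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of vertices is regarded as a good cluster when every vertex has only a small fraction of its neighbors on the other side. We show that this promise alone is of almost no use to an efficient algorithm. For every $d\ge4$, it is NP-hard to distinguish $d$-regular graphs which split into two connected halves with at most one crossing edge per vertex from those in which every cut has a vertex with at least $\lfloor d/2\rfloor$ crossing edges. The value $\lfloor d/2\rfloor+1$ can always be attained in polynomial time, so the approximation threshold is determined up to an additive one. In terms of the number of vertices, the problem is hard to approximate within $(\log n)^{1-\delta}$ unless NP has quasi-polynomial time algorithms. Its seeded version, Min Max $s$–$t$ Cut, is NP-hard to approximate within $(\log n)^{1/2-\delta}$. The best published hardness factor was $2$.

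## 1 Introduction

Roughly, a cluster in a graph is a group of vertices which are attached mostly to one another. This can be required on average, which leads to conductance, or at every single vertex. In the second case the quality of a set $C$ is measured by $\epsilon_{\max}(C)$, the largest fraction of its edges that any vertex sends across the cut. The weakest meaningful requirement is $\epsilon_{\max}(C)<1/2$. It says that both sides are communities in the strong sense used in network science [18].

In local cluster extraction, one is given a few labeled vertices and looks for the cluster containing them. Guarantees for this task, such as [14] and [23], usually assume a spectral gap inside the cluster. Lai and Shen [15] proposed a least squares method together with a model that has no eigenvalue assumption. The model asks only for a bounded number of connected clusters, nearly equal degrees, and small $\epsilon_{\max}$. This raises a basic question. If these are the only promises, can any efficient algorithm find the cluster, or at least some set with $\epsilon_{\max}<1/2$?

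Earlier hardness results have small gaps. Chvátal [8] proved that it is NP-hard to recognize graphs with a matching cut, that is, a cut with at most one crossing edge per vertex. Gomes and Sau [10] proved the same for at most $\ell$ crossing edges per vertex in $(2\ell+2)$-regular graphs, which is a gap of $\ell$ versus $\ell+1$. With a seed on each side, minimizing the largest crossing weight at a vertex is the Min Max $s$–$t$ Cut problem. Charikar, Gupta and Schwartz [7] gave an $O(\sqrt n)$-approximation for it. Kalhan, Makarychev and Zhou [12] gave algorithms for the $\ell_p$ versions, and proved NP-hardness of every factor below $2$ for $p=\infty$. Nearly logarithmic hardness is known when the maximum is taken over arbitrary cost functions on the edges [13]. In our problem each cost function sees only the edges at one vertex.

Our main contribution is a negative answer to the question above, with essentially the largest possible gap. In simple $d$-regular graphs, it is NP-hard to tell one crossing edge per vertex from $\lfloor d/2\rfloor$ (Theorem 4.1), although $\lfloor d/2\rfloor+1$ is always achievable. This holds even when the two clusters have equal size and internal spectral gap at least a constant times $\epsilon_{\max}$. The degree can be as large as $(\log n)^{1-\delta}$ under quasi-polynomial reductions (Theorem 4.2). For the seeded problem it can be $(\log n)^{1/2-\delta}$ under polynomial reductions (Theorem 4.3). We also obtain hardness $\Omega(p/\log p)$ for the $\ell_p$ objective (Theorem 4.4). The main new tool is an encoding of Label Cover by short decision lists, which is decoded by counting.

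The paper is organized as follows. Section 2 fixes the notation, quotes the results we need, and states the graph model. Section 3 gives two encodings of Label Cover and converts them into regular graphs. Section 4 derives the hardness theorems.

## 2 Preliminaries and Models

### 2.1 Notations and Definitions

Let $G=(V,E)$ have $n$ vertices, adjacency matrix $A$, degree matrix $D$, and random walk Laplacian $L=I-D^{-1}A$. A *cut* is a set $C$ with $\emptyset\ne C\ne V$. Let $d_v^{out}(C)$ be the number of neighbors of $v$ on the other side of the cut from $v$. Then
$$\epsilon_{\max}(C):=\max_{v\in V}\frac{d_v^{out}(C)}{d_v}=\|L\mathbf 1_C\|_\infty .$$
We write $\epsilon^*(G)$ for the minimum of $\epsilon_{\max}$ over all cuts, and $\epsilon^*(G;s,t)$ for the minimum over cuts with $s\in C$ and $t\notin C$. In a $d$-regular graph, $d\cdot\epsilon^*(G;s,t)$ is the optimum of Min Max $s$–$t$ Cut.

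The following benchmark is Stiebitz's theorem [22], in the algorithmic form of [6].

**Lemma 2.1.** *If $G$ is simple with minimum degree at least $a+b+1$, then one can find in polynomial time a cut whose sides induce minimum degrees at least $a$ and $b$. In particular, if $G$ is $d$-regular, one can find a cut with $d_v^{out}\le\lfloor d/2\rfloor+1$ for all $v$.*

**Definition 2.1.** A *Label Cover* instance $\Psi$ consists of a bipartite multigraph $(U,W,F)$ with $m=|F|\ge1$ edges, an alphabet $[q]$ with $q\ge2$, and a map $\pi_e:[q]\to[q]$ for each edge $e$. The elements of $U\cup W$ are called *nodes*. A labeling $w:U\cup W\to[q]$ satisfies the edge $e=(u,v)$, with $u\in U$ and $v\in W$, if $\pi_e(w(u))=w(v)$. We let $\mathrm{val}(\Psi)$ be the largest fraction of edges satisfied by a labeling, and put $|\Psi|=|U|+|W|+m$.

**Lemma 2.2.** *A 3SAT formula of size $N$ and a number $0<\eta<1/2$ can be transformed into an instance $\Psi$ such that $\mathrm{val}(\Psi)=1$ if the formula is satisfiable, and $\mathrm{val}(\Psi)<\eta$ otherwise. Either of the following bounds can be achieved, in time polynomial in the bounds on $|\Psi|$ and $q$.*

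*(a) $|\Psi|\le N^{O(\log(1/\eta))}$ and $q\le\eta^{-O(1)}$.*

*(b) For any fixed $\alpha>0$ and $\eta\ge1/N$: $|\Psi|\le N^{O(1)}$ and $\log q=O(\eta^{-\alpha})$.*

Part (a) is the PCP theorem [2], [3] combined with parallel repetition [19]. For part (b), Moshkovitz and Raz [16] achieve soundness $\rho$ with size $N^{1+o(1)}\rho^{-O(1)}$ and $\log q\le\rho^{-O(1)}$. Dinur and Steurer [9] show that the $k$-fold repetition then has value at most $(4\rho)^{k/4}$. Take $\rho=\eta^{4/k}/8$ with $k$ a large constant. If the maps $\pi_e$ are partial, one first discards the labels on which some map is undefined, and equalizes the alphabets by duplicating labels.

We also use the bipartite double covers of the Gabber–Galil expanders; see [11, Theorem 8.2].

**Lemma 2.3.** *For every $j\ge2$ there is an explicit $8$-regular bipartite multigraph $H$ with $j^2$ vertices on each side whose unnormalized Laplacian has second smallest eigenvalue at least $8-5\sqrt2>1/2$.*

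### 2.2 Graph Model Assumptions

The positive instances of Theorems 4.1–4.3 satisfy the following assumption. Here $c_0>0$ is the absolute constant obtained in Lemma 3.5.

**Assumption 1.** The graph $G$ is simple and $d$-regular. Its vertex set is partitioned into $C_1,C_2$ with $|C_1|=|C_2|$, and seeds $s\in C_1$, $t\in C_2$ are given. Moreover:

- (I) Every vertex has at most one neighbor on the other side, so $\epsilon_{\max}(C_1)\le1/d$.
- (II) Each $G[C_i]$ is connected, and its random walk Laplacian has second smallest eigenvalue at least $c_0/d$.

As $d\to\infty$, these graphs satisfy the model assumption stated in [15].

**Remark 2.1.** If $c_0$ is replaced by $300$, a standard argument recovers the partition exactly. The third eigenvalue of $D-A$ is then at least $200$, while $\mathbf 1_{C_1}-\mathbf 1_{C_2}$ has Rayleigh quotient at most $2$. So the signs of the second eigenvector give a set $\hat C$ within $n/100$ vertices of one side, say $C_1$.

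Next, in the spirit of [1], minimize $|E(C,V\setminus C)|+4|C\triangle\hat C|$ by a minimum cut computation. The value at $C_1$ is at most $0.54n$. Moving $y\le n/4$ vertices increases it by at least $(100-1-4)y$, since each side has edge expansion at least $100$. Moving more vertices gives value at least $0.96n$. Hence $C_1$ is the unique minimizer. Condition (II) is therefore as strong as a hardness result can allow, up to the constant.

## 3 Main Constructions

Our reductions pass through the following intermediate problem. Throughout, $K\ge2$ is an integer.

**Definition 3.1.** A *$K$-star system* has a finite set $\mathcal X$ of variables, two distinguished variables $\bot,\top$, and a collection of *stars* $(x_0;x_1,\dots,x_K)$. We call $x_0$ the center and $x_1,\dots,x_K$ the leaves, and repetitions are allowed. A coloring $f:\mathcal X\to\{0,1\}$ is

- *perfect* if $f(\bot)=0$, $f(\top)=1$, and in each star at most one index $i\ge1$ has $f(x_i)\ne f(x_0)$;
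- *stable* if in each star at least one index $i\ge1$ has $f(x_i)=f(x_0)$.

We abbreviate the star $(x;y,\dots,y)$ by $x\equiv y$. It forces $f(x)=f(y)$ in every stable coloring.

The guiding observation is this. Suppose each variable is a Boolean function of a hidden labeling, and the leaves of each star differ from its center on disjoint sets of labelings. Then evaluation at any one labeling makes at most one leaf differ from the center. We need a small family of functions for which every nonconstant stable coloring reveals a good labeling. The usual choice in promise constraint satisfaction is the family of all functions of one label, as in [4]. We use much smaller families.

### 3.1 Decision List Encoding

Fix a Label Cover instance $\Psi$. For each node $z$ and label $a$ we introduce two *rules*, the equality rule $\langle z=a\rangle$ and the comparison rule $\langle z:a\rangle$. A labeling $w$ *passes* either rule if $w(z)=a$, and otherwise *stops* at it. On stopping, the equality rule outputs $0$. The comparison rule outputs $1$ if $w(z)<a$, and $0$ if $w(z)>a$.

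A *list* $\Lambda$ is a sequence of at most $4K$ rules, and juxtaposition means concatenation. For $b\in\{0,1\}$, let $f_w(\Lambda,b)$ be the output of the first rule of $\Lambda$ at which $w$ stops, or $b$ if $w$ passes all of them. Thus $(\Lambda,b)$ is a decision list, much as in [20].

Suppose the $j$-th rule of $\Lambda$ is $\langle z=a\rangle$ or $\langle z:a\rangle$. Let $\Lambda^{-j}$ be $\Lambda$ with this rule deleted. The *$j$-variants* of $\Lambda$ are
$$\Lambda^{-j},\qquad \Lambda^{-j}\langle z=a\rangle,\qquad \Lambda^{-j}\langle v=\pi_e(a)\rangle\quad\text{for each edge } e=(z,v). \tag{1}$$
The third kind occurs only when $z\in U$.

**Algorithm 1: Decision List Encoding**

*Input:* $\Psi$ and $K$.

The variables are all pairs $(\Lambda,b)$, with $\bot=(\emptyset,0)$ and $\top=(\emptyset,1)$. Create the following stars.

- **(S1)** For each $\Lambda$ with $|\Lambda|<4K$ and each node $z$, impose
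$$(\Lambda,0)\equiv(\Lambda\langle z:1\rangle,0),\qquad(\Lambda\langle z:q\rangle,1)\equiv(\Lambda,1),$$
$$(\Lambda\langle z:a\rangle,1)\equiv(\Lambda\langle z:a+1\rangle,0)\quad(1\le a<q),$$
$$(\Lambda\langle z=a\rangle,0)\equiv(\Lambda,0)\quad(1\le a\le q).$$
- **(S2)** For each such $\Lambda,z$ and all distinct labels $a_1,\dots,a_K$, take center $(\Lambda,0)$ and leaves $(\Lambda\langle z=a_i\rangle,1)$.
- **(S3)** For each $(\Lambda,b)$, all distinct positions $j_1,\dots,j_K$ of $\Lambda$, and every choice of $j_i$-variants $\Lambda_i$, take center $(\Lambda,b)$ and leaves $(\Lambda_i,b)$.

*Output:* a $K$-star system.

There are at most $2|\Psi|q$ rules, and each position has at most $m+2$ variants. So the size of the system and the running time are $(K|\Psi|q)^{O(K)}$.

**Lemma 3.1.** *If $w$ satisfies every edge of $\Psi$, then $f_w$ is a perfect coloring.*

*Proof.* Clearly $f_w(\bot)=0$ and $f_w(\top)=1$. Consider (S1) and (S2). If $w$ stops within $\Lambda$, all variables involved have the same value. If $w$ passes $\Lambda$, then $f_w(\Lambda,b)=b$ and
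$$f_w(\Lambda\langle z:a\rangle,0)=\mathbf 1[w(z)<a],\qquad f_w(\Lambda\langle z:a\rangle,1)=\mathbf 1[w(z)\le a],$$
$$f_w(\Lambda\langle z=a\rangle,b)=b\cdot\mathbf 1[w(z)=a].$$
Hence (S1) holds, and at most one leaf in (S2) differs from the center.

For (S3), we claim that a $j$-variant can change the value only if $j$ is the first position at which $w$ stops. If $w$ stops earlier, the rules up to that point are unchanged. If $w$ passes the $j$-th rule, then $w(z)=a$, and $w(v)=\pi_e(a)$ for each edge $e=(z,v)$. So $w$ also passes the rule appended in (1). Deleting or appending a passed rule does not change the value, which proves the claim. Since $j_1,\dots,j_K$ are distinct, at most one leaf differs from the center. ∎

The next lemma is the core of the paper. It does not assume $f(\bot)\ne f(\top)$, and this is why our main results need no seeds.

**Lemma 3.2.** *If the output of Algorithm 1 has a nonconstant stable coloring $f$, then $\mathrm{val}(\Psi)>1/(2K^3)$.*

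*Proof.* Call a list $\Lambda$ *pivotal* if $f(\Lambda,0)\ne f(\Lambda,1)$.

*Step 1: pivotal lists exist and can be extended.* Suppose no list is pivotal. Then (S1) gives $f(\Lambda r,b)=f(\Lambda,0)$ for every rule $r$, every $b$, and every $\Lambda$ with $|\Lambda|<4K$. By induction on the length, $f$ is constant, a contradiction.

Now let $\Lambda$ be pivotal with $|\Lambda|<4K$, and let $z$ be any node. Then $\Lambda\langle z:a\rangle$ is pivotal for some $a$. Otherwise the chain of equalities in (S1) would give $f(\Lambda,0)=f(\Lambda,1)$.

*Step 2: most rules can be moved.* Call position $j$ of a pivotal list $\Lambda$ *loose* if all its $j$-variants are pivotal. We claim that at most $2K-2$ positions are not loose.

For each position $j$ that is not loose, choose a $j$-variant $\Lambda_j$ that is not pivotal. Then $f(\Lambda_j,b)\ne f(\Lambda,b)$ for some $b$. Among $2K-1$ such positions, $K$ would share the same $b$. This would contradict stability at a star of type (S3).

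In particular, a shortest pivotal list $\Lambda_*$ has length at most $2K-2$, because deleting a loose position leaves a pivotal list.

*Step 3: every list suggests a labeling.* For $|\Lambda|<4K$ and a node $z$, put
$$S_\Lambda(z)=\{a:\ \Lambda\langle z=a\rangle\text{ is pivotal}\}.$$
By (S1), each $a\in S_\Lambda(z)$ satisfies $f(\Lambda\langle z=a\rangle,1)\ne f(\Lambda,0)$. So (S2) gives $|S_\Lambda(z)|<K$. Define
$$Q_\Lambda=\{(e,a):\ e=(u,v)\in F,\ a\in S_\Lambda(u),\ \pi_e(a)\in S_\Lambda(v)\}.$$
Choose $w(z)$ uniformly from $S_\Lambda(z)$, independently for all nodes, and arbitrarily when the set is empty. For $(e,a)\in Q_\Lambda$, the event that $w(u)=a$ and $w(v)=\pi_e(a)$ has probability at least $K^{-2}$. For a fixed edge these events are disjoint, and each of them satisfies the edge. Therefore
$$|Q_\Lambda|\le K^2m\,\mathrm{val}(\Psi). \tag{2}$$

*Step 4: counting in two ways.* Let $0\le k\le2K-1$. To a sequence $\tau=((e_1,a_1),\dots,(e_k,a_k))\in(F\times[q])^k$ with $e_i=(u_i,v_i)$, associate the list
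$$\Lambda(\tau)=\Lambda_*\langle u_1:a_1\rangle\cdots\langle u_k:a_k\rangle .$$
Its length is at most $4K-3$. Let $\mathcal P_k$ be the set of sequences $\tau$ of length $k$ for which $\Lambda(\tau)$ is pivotal. We have $|\mathcal P_0|=1$. By Step 1, each member of $\mathcal P_{k-1}$ can be extended using any of the $m$ edges. Hence
$$|\mathcal P_k|\ge m|\mathcal P_{k-1}|\ge m^k\qquad(1\le k\le 2K-1). \tag{3}$$

Now take $k=2K-1$ and $\tau\in\mathcal P_k$. By Step 2, one of the last $k$ positions of $\Lambda(\tau)$ is loose, say the one given by $(e_i,a_i)$. Let $\tau^{-i}$ be $\tau$ without this entry. By (1), the three lists
$$\Lambda(\tau^{-i}),\qquad\Lambda(\tau^{-i})\langle u_i=a_i\rangle,\qquad\Lambda(\tau^{-i})\langle v_i=\pi_{e_i}(a_i)\rangle \tag{4}$$
are pivotal. In other words,
$$\tau^{-i}\in\mathcal P_{k-1}\quad\text{and}\quad(e_i,a_i)\in Q_{\Lambda(\tau^{-i})}. \tag{5}$$
The sequence $\tau$ is determined by $i$, $\tau^{-i}$ and $(e_i,a_i)$. So (2) yields
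$$|\mathcal P_k|\le k\,|\mathcal P_{k-1}|\,K^2m\,\mathrm{val}(\Psi).$$
Comparing with (3), we get $\mathrm{val}(\Psi)\ge1/(kK^2)>1/(2K^3)$. ∎

**Remark 3.1.** Step 2 follows an observation used by Simon [21] for Boolean functions of low sensitivity: a sensitive edge of the cube stays sensitive when it is translated in all but a few directions.

### 3.2 Small Set Encoding

Algorithm 1 takes polynomial time only for bounded $K$. When seeds guarantee $f(\bot)\ne f(\top)$, there is a second encoding whose size is linear in $|\Psi|$.

Call a subset of $[q]$ *small* if it has fewer than $K$ elements. The set $[q]$ is a *base set* of every node. A node $u\in U$ has the further base sets $\pi_e^{-1}(T)$, where $e$ is an edge at $u$ and $T$ is small. Let $\mathcal F_z$ consist of all sets $P\cup S$, where $P$ is an initial segment of a base set $B$ of $z$, and $S\subset B$ with $|S|\le K$. This family contains all base sets of $z$ and all small sets.

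Suppose $X=P\cup S\in\mathcal F_z$ has at least $K$ elements. Its $K$ largest elements include $X\setminus P$, and its other elements form an initial segment of $B$. So deleting one of the $K$ largest elements leaves a member of $\mathcal F_z$.

**Algorithm 2: Small Set Encoding**

*Input:* $\Psi$ and $K$.

The variables are $\bot$, $\top$ and the pairs $(z,X)$ with $X\in\mathcal F_z$. Create the following stars.

- **(T1)** Impose $(z,\emptyset)\equiv\bot$ and $(z,[q])\equiv\top$ for every node $z$. Impose $(v,T)\equiv(u,\pi_e^{-1}(T))$ for every edge $e=(u,v)$ and every small $T$.
- **(T2)** For $X\in\mathcal F_z$ with $|X|\ge K$, take center $(z,X)$ and leaves $(z,X\setminus\{a\})$, where $a$ runs over the $K$ largest elements of $X$.
- **(T3)** For every node $z$ and all pairwise disjoint small sets $S_1,\dots,S_K$, take center $(z,\emptyset)$ and leaves $(z,S_i)$.

*Output:* a $K$-star system of size $|\Psi|\,q^{O(K^2)}$.

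**Lemma 3.3.** *If $\mathrm{val}(\Psi)=1$, the output of Algorithm 2 has a perfect coloring. If it has a stable coloring $f$ with $f(\bot)\ne f(\top)$, then $\mathrm{val}(\Psi)\ge K^{-3}$.*

*Proof.* Let $w$ satisfy every edge. Color $\bot$ by $0$, $\top$ by $1$, and $(z,X)$ by $\mathbf 1[w(z)\in X]$. Then (T1) holds. In (T2) and (T3) the leaves differ from the center by pairwise disjoint sets, so the coloring is perfect.

Conversely, after exchanging the colors if necessary, let $f(\bot)=0$ and $f(\top)=1$. By repeated use of (T2), every $X\in\mathcal F_z$ with $f(z,X)=1$ contains a small set $S$ with $f(z,S)=1$. Any such $S$ is nonempty by (T1).

For each $v\in W$, apply this to $[q]$ to obtain a small set $T_v$ with $f(v,T_v)=1$. For each $u\in U$, take a maximal collection of pairwise disjoint small sets $S$ with $f(u,S)=1$. By (T3) it has fewer than $K$ members, so its union $Y_u$ has fewer than $K^2$ elements.

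Let $e=(u,v)$ be an edge. By (T1) we have $f(u,\pi_e^{-1}(T_v))=1$. So $\pi_e^{-1}(T_v)$ contains a small set of color $1$, which meets $Y_u$ by maximality. Hence independent uniform labels from the sets $Y_u$ and $T_v$ satisfy each edge with probability at least $K^{-3}$. ∎

**Remark 3.2.** The construction of $Y_u$ is Nisan's argument [17] bounding certificate complexity in terms of sensitivity and block sensitivity. The family $\mathcal F_z$ lets us run it without the whole cube $\{0,1\}^q$.

### 3.3 From Stars to Graphs

We now represent each variable by a ring which no good cut can split, and each star by two vertices. Forcing vertices together through common neighbors is a familiar device for matching cuts; see [8] and [10]. We also add a mirror image of the system. It balances the two sides and lets us place an expander inside each of them without knowing the solution.

**Algorithm 3: Regular Graph Realization**

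*Input:* an integer $d\ge4$ and a $K$-star system with $K=\lfloor d/2\rfloor$.

1. If necessary, add a variable $x$ and the star $x\equiv\bot$, so that $|\mathcal X|=2h$ is even. Add a mirror variable $\bar x$ for each $x\in\mathcal X$, and a mirror copy of each star. Add the stars $\bar\bot\equiv\top$ and $\bot\equiv\bar\top$. Let $\sigma$ be the number of stars in this *doubled system*, and put $r=h(2K\sigma)^2$.
2. For each variable $y$ of the doubled system, create a *ring* $R_y$ on $\mathbb Z_{36r}$, joining vertices at cyclic distance at most $K$. Divide it into $r$ consecutive *windows* of $36$ vertices. The edges $\{4i,4i+2\}$ are called *slots*, and each window has nine. To *open* a slot is to delete that edge. Its two ends become *ports*.
3. For each star $(y_0;y_1,\dots,y_K)$, create two *hubs*. Open $K$ new slots in $R_{y_0}$, and one new slot in $R_{y_i}$ for each $i\ge1$. For each of these slots, join one port to the first hub and the other port to the second. This step uses only the last slot of each window, which is possible since $r\ge2K\sigma$.
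4. Take the graph $H$ of Lemma 2.3 with $hr=(2K\sigma h)^2$ vertices on each side. Name its vertices $(x,j)\in\mathcal X\times[r]$, so that vertices with the same $x$ lie on the same side. For each edge of $H$ between $(x,j)$ and $(x',j')$, open one new slot in window $j$ of each of $R_x,R_{\bar x}$. Do the same in window $j'$ of each of $R_{x'},R_{\bar x'}$. Match the eight ports so that each of the first two windows is joined to each of the last two.
5. If $d$ is odd, join antipodal vertices in each ring, and join the two hubs of each star.

*Output:* the resulting graph $G$, with any vertices $s\in R_\top$ and $t\in R_\bot$.

Each port loses one edge inside its ring and gains exactly one edge leaving the ring. Each hub receives $2K$ edges in step 3. So $G$ is simple and $d$-regular. It is built in time polynomial in $d$ and the size of the system.

**Lemma 3.4.** *Suppose $G$ has a cut $C$ with $d_v^{out}(C)<K$ for all $v$. Then the input system has a nonconstant stable coloring. If $C$ separates $s$ and $t$, the coloring can be chosen with $f(\bot)\ne f(\top)$.*

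*Proof.* Two consecutive vertices $i,i+1$ of a ring initially have $2K-2$ common neighbors. Only one slot touches them, so at least $2K-3$ common neighbors remain. Suppose they lie on different sides. Each common neighbor is across from one of them, and they are across from each other. Thus
$$d_i^{out}+d_{i+1}^{out}\ge(2K-3)+2=2K-1,$$
contrary to the hypothesis. So every ring lies on one side. Put $f(y)=1$ if $R_y\subset C$, and $f(y)=0$ otherwise.

A hub has $K$ neighbors in the ring of its center, so it lies on the side of that ring. Its $K$ edges to the rings of its leaves cannot all cross. Hence $f$ is stable for the doubled system. It is nonconstant because $\emptyset\ne C\ne V$.

Since $f(\bar\bot)=f(\top)$, the coloring is nonconstant on the original variables or on the mirror variables. Either case gives the required coloring. If $C$ separates $s$ and $t$, we use the original variables. ∎

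**Lemma 3.5.** *There is an absolute constant $c_0>0$ such that, if the input system has a perfect coloring, then $(G,s,t)$ satisfies Assumption 1.*

*Proof.* Extend the perfect coloring $f$ to the doubled system by $f(\bar x)=1-f(x)$. In every star, still at most one leaf differs from the center. Let $C_1$ consist of the rings of color $1$ and the hubs whose center has color $1$. Let $C_2=V\setminus C_1$. Mirroring shows that $|C_1|=|C_2|$, and we have $s\in C_1$ and $t\in C_2$.

A ring vertex has at most one edge leaving its ring. At most one leaf edge of a hub crosses the cut, and its other edges do not. This proves (I).

We prove (II) for $C_1$; the proof for $C_2$ is the same. For each $x\in\mathcal X$, exactly one of $R_x,R_{\bar x}$ lies in $C_1$. So the windows in $C_1$ correspond to the vertices of $H$. Assign each hub in $C_1$ to an adjacent window in the ring of its center. Each window receives at most two hubs. This partitions $C_1$ into connected blocks $B$ of at most $\beta=38$ vertices. By step 4, each edge of $H$ has its own edge of $G[C_1]$ between the corresponding blocks.

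For $g:C_1\to\mathbb R$, let $\mathcal E$ be the sum of $(g(x)-g(y))^2$ over the edges $xy$ of $G[C_1]$. Let $\mathcal E_B$ be the part of this sum inside $B$, and let $g_B$ be the value of $g$ at a fixed vertex of $B$. By the Cauchy–Schwarz inequality along a path, $(g(x)-g_B)^2\le\beta\mathcal E_B$ for $x\in B$. Consequently
$$\sum_{BB'\in E(H)}(g_B-g_{B'})^2\le3(8\beta+1)\,\mathcal E .$$
Let $\mu$ be the mean of the numbers $g_B$. Lemma 2.3 gives
$$\sum_{x\in C_1}(g(x)-\mu)^2\le2\beta^2\mathcal E+2\beta\sum_B(g_B-\mu)^2\le\big(2\beta^2+12\beta(8\beta+1)\big)\mathcal E=:\frac{\mathcal E}{c_0}.$$
All degrees in $G[C_1]$ are at most $d$. The variational formula for the second eigenvalue now gives (II). ∎

## 4 Computational Complexity

We now combine these constructions. In Theorems 4.1–4.3 the input is a simple $d$-regular graph with two marked vertices $s,t$.

**Theorem 4.1.** *For every fixed $d\ge4$, it is NP-hard to distinguish the following two cases.*

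- *Yes: $(G,s,t)$ satisfies Assumption 1.*
- *No: every cut $C$ of $G$ has a vertex $v$ with $d_v^{out}(C)\ge\lfloor d/2\rfloor$.*

*Consequently, on $d$-regular graphs, $\epsilon^*(G)$ can be approximated in polynomial time within $\lfloor d/2\rfloor+1$, but not within any factor smaller than $\lfloor d/2\rfloor$ unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $K=\lfloor d/2\rfloor$. Given a formula of size $N$, apply Lemma 2.2(a) with $\eta=1/(2K^3)$, then Algorithm 1, then Algorithm 3. The running time and the number $n$ of vertices are at most
$$(K|\Psi|q)^{O(K)}\le N^{O(K\log K)}, \tag{6}$$
where the implied constants are absolute. This is polynomial for fixed $d$.

If the formula is satisfiable, Lemmas 3.1 and 3.5 give the Yes case. Otherwise $\mathrm{val}(\Psi)<1/(2K^3)$. By Lemma 3.2 every stable coloring is then constant, and Lemma 3.4 gives the No case.

For the upper bound, a disconnected graph is solved exactly by taking a component. A connected graph has $\epsilon^*(G)\ge1/d$, and Lemma 2.1 applies. ∎

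**Remark 4.1.** It is conjectured that for each $d$, all but finitely many $d$-regular graphs have a cut with $d_v^{out}\le\lfloor d/2\rfloor$ at every vertex; see [5]. If this is true, the No case cannot be strengthened even by one, unless $\mathrm P=\mathrm{NP}$.

The exponent in (6) is nearly linear in $K$, so the degree can be almost logarithmic in $n$.

**Theorem 4.2.** *Fix $0<\delta<1$, and suppose $\mathrm{NP}\not\subset\mathrm{DTIME}(2^{(\log N)^{O(1)}})$. Then no quasi-polynomial time algorithm distinguishes Assumption 1 from $\epsilon^*(G)\ge1/2$, even when $d>2(\log n)^{1-\delta}$. In particular, no such algorithm approximates $\epsilon^*(G)$ or Min Max $s$–$t$ Cut within $(\log n)^{1-\delta}$.*

*Proof.* Use the same reduction with $K=\lceil(\log N)^{2/\delta}\rceil$ and $d=2K$. By (6) it runs in quasi-polynomial time, and for large $N$,
$$\log n=O(K^{1+\delta/2}\log K)\le K^{1+\delta}.$$
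Hence $K>(\log n)^{1-\delta}$. Both $\epsilon^*(G)$ and $\epsilon^*(G;s,t)$ are at most $1/(2K)$ in the Yes case, and at least $1/2$ in the No case. ∎

For the seeded problem, the regime $\epsilon_{\max}=o(1)$ is hard under $\mathrm P\ne\mathrm{NP}$ alone.

**Theorem 4.3.** *Fix $0<\delta<1/2$. It is NP-hard to distinguish Assumption 1 from $\epsilon^*(G;s,t)\ge1/2$, even when $d>2(\log n)^{1/2-\delta}$. In particular, Min Max $s$–$t$ Cut is NP-hard to approximate within $(\log n)^{1/2-\delta}$ on unweighted regular graphs.*

*Proof.* Let $K=\lceil(\log N)^{(1-\delta)/2}\rceil$ and $d=2K$. Apply Lemma 2.2(b) with $\eta=K^{-3}$ and $\alpha=\delta/3$, then Algorithm 2, then Algorithm 3. We have
$$K^2\log q=O(K^{2+\delta})=O(\log N).$$
So the reduction takes polynomial time, and $K>(\log n)^{1/2-\delta}$ for large $N$.

If the formula is satisfiable, Lemmas 3.3 and 3.5 give Assumption 1. Otherwise, by Lemmas 3.3 and 3.4, every cut separating $s$ and $t$ has a vertex with at least $K=d/2$ crossing edges. ∎

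Min Max $s$–$t$ Cut is a special case of Min Max Multiway Cut, Min Max Multicut and Min Max Disagreements as defined in [7]. The factors in Theorems 4.2 and 4.3 therefore apply to these problems too.

The counting in Lemma 3.2 in fact produces many bad vertices. This gives hardness for finite norms.

**Theorem 4.4.** *There is an absolute constant $c_1>0$ such that, for every sufficiently large fixed $p$, it is NP-hard to approximate*
$$\min\{\|(D-A)\mathbf 1_C\|_p:\ s\in C,\ t\notin C\}$$
*in weighted graphs within $c_1p/\log p$.*

*Proof.* Let $K=\lfloor p/\log p\rfloor$ and $k=2K-1$. Take $\Psi$ from Lemma 2.2(a) with $\eta=1/(4K^3)$, so that $q=K^{O(1)}$, and run Algorithm 1. Define $\Lambda(\tau)$ as in Lemma 3.2, with $\Lambda_*=\emptyset$. For each $\tau\in(F\times[q])^k$, form a *batch* consisting of

- the stars (S3) with center $(\Lambda(\tau),b)$, $b\in\{0,1\}$, that use only the variants in (4), and
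- the stars (S2) with list $\Lambda(\tau^{-i})$ and node $u_i$ or $v_i$, for $1\le i\le k$.

A batch has at most $2\cdot4^k+2kq^K$ stars. So the total number $J$ of stars in all batches, counted with repetition, is at most $m^kK^{O(K)}$.

We build a weighted graph with one vertex per variable, and put $s=\top$ and $t=\bot$. Call an edge of weight $2KJ$ *heavy*. Add a heavy edge for each equality in (S1). For each star of each batch, add a hub tied to the center by a heavy edge, and $K$ ports tied to the respective leaves by heavy edges. Join the hub to its ports by edges of weight one. The absolute value of $(D-A)\mathbf 1_C$ at a vertex is the crossing weight at that vertex.

If the formula is satisfiable, Lemma 3.1 gives a cut that contains no heavy edge and at most one edge per star. Its cost is at most $(2J)^{1/p}$.

Suppose the formula is unsatisfiable. A cut containing a heavy edge costs at least $K(2J)^{1/p}$. Any other $s$–$t$ cut defines a coloring which obeys (S1) and makes the empty list pivotal, so (3) holds. Redefine $S_\Lambda(z)$ to be empty whenever it has $K$ or more elements. Then (2) holds as well.

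Call a batch *bad* if in one of its stars all leaves differ from the center. If $\tau\in\mathcal P_k$ and its batch is not bad, the arguments of Steps 2 and 3 of Lemma 3.2, applied to the stars of this batch, give (5) for some $i$. The number of such $\tau$ is therefore at most
$$kK^2m\,\mathrm{val}(\Psi)\,|\mathcal P_{k-1}|\le|\mathcal P_k|/2 .$$
By (3), at least $m^k/2$ batches are bad. Each has a hub with crossing weight $K$, so the cost is at least $K(m^k/2)^{1/p}$.

The ratio between the two cases is thus at least
$$K\left(\frac{m^k}{4J}\right)^{1/p}\ge K\cdot K^{-O(K)/p}=\Omega(p/\log p).\qquad∎$$

**Remark 4.2.** The value $\epsilon_{\max}(C)$ is easy to check. So, under the stated complexity assumptions, no efficient method can recover $C_1$ exactly, or find a comparably good cut, on all graphs satisfying Assumption 1. These are worst-case statements. The guarantee in [15] concerns approximate recovery in symmetric difference, and its condition number estimate treats the edges inside a cluster as random. Our theorems do not address that setting. Theorem 4.4 says nothing about the least squares case $p=2$, and we do not know whether the exponent of $\log n$ in Theorem 4.2 is optimal.
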